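# Second-Order Necessary Conditions in Multiobjective Optimization with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Gupta, and Mordukhovich obtained a first-order multiplier rule for multiobjective optimization problems with equilibrium constraints (MOECs) of the form

$$0\in G(x,y)+Q(x,y)$$

with two set-valued mappings. We show that under their assumptions (Asplund spaces, locally closed data, sequential normal compactness) the multipliers can be chosen to satisfy also a pointbased second-order condition. It says that the sum of the limiting curvature forms of the data is finite and nonnegative on a subspace whose codimension is less than the number of curvatures tending to $+\infty$. No smoothness, prox-regularity, or constraint qualification is needed. In infinite dimensions the condition holds along a prescribed finite-dimensional subspace, provided the multipliers do not vanish there. In weakly compactly generated spaces one choice of multipliers serves all such subspaces. The result follows from a second-order exact extremal principle for closed sets. In finite dimensions its conclusion, taken at all scales of curvature, characterizes the systems that are $C^2$ limits of extremal ones. A nondifferentiable bilevel program shows that the improvement is strict.

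**Key Words:** Variational analysis, multiobjective optimization, equilibrium constraints, extremal principle, second-order necessary conditions, Morse index, bilevel programming.

## 1 Introduction

This paper concerns necessary optimality conditions for *multiobjective optimization problems with equilibrium constraints* (MOECs). Writing $u=(x,y)\in X\times Y$, we consider the problem

$$
\begin{aligned}
&\text{minimize} && f(u)\\
&\text{subject to} && \varphi_i(u)\le 0,\quad i=1,\dots,m,\\
&&& \varphi_i(u)=0,\quad i=m+1,\dots,m+r,\\
&&& u\in\Omega,\qquad 0\in G(u)+Q(u),
\end{aligned}\tag{1}
$$

where $f\colon X\times Y\to Z$ and $G,Q\colon X\times Y\rightrightarrows W$. The last constraint covers set-valued variational inequalities and the lower-level optimality conditions of nondifferentiable bilevel programs. Let $\Theta\subset Z$ be an ordering set containing $0$. A feasible point $\bar u$ is *locally $(f,\Theta)$-optimal* if there are $z_k\to0$ and a neighborhood of $\bar u$ in which no feasible $u$ satisfies $f(u)-f(\bar u)+z_k\in\Theta$ for any $k$.

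Put $\bar z:=f(\bar u)$ and fix $\bar w\in G(\bar u)\cap(-Q(\bar u))$. Bao, Gupta, and Mordukhovich (Ref. 1) work under the following assumptions.

**(H1)** The spaces $X,Y,Z,W$ are Asplund. Around $\bar u$, the functions $\varphi_1,\dots,\varphi_m$ are lower semicontinuous (l.s.c.), while $f$ and the other $\varphi_i$ are continuous. The sets $\Omega$, $\Theta$, $\operatorname{gph}G$, $\operatorname{gph}Q$ are locally closed around $\bar u$, $0$, $(\bar u,\bar w)$, $(\bar u,-\bar w)$, respectively.

**(H2)** With at most one exception, the sets $\operatorname{gph}f$, $\Omega\times\Theta$, $\operatorname{epi}\varphi_i$ ($i\le m$), $\operatorname{gph}\varphi_i$ ($i>m$), $\operatorname{gph}G$, $\operatorname{gph}Q$ are sequentially normally compact (SNC) at the reference points.

Their main result, Theorem 3.2 of Ref. 1, associates with a locally optimal $\bar u$ dual elements, not all zero, such that

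$$
\begin{aligned}
&z^*\in N(0;\Theta),\quad u_f^*\in D^*f(\bar u)(z^*),\quad u_\Omega^*\in N(\bar u;\Omega),\\
&(u_i^*,-\lambda_i)\in N((\bar u,0);\operatorname{epi}\varphi_i),\quad \lambda_i\ge0\quad(i\le m),\\
&(u_i^*,-\lambda_i)\in N((\bar u,0);\operatorname{gph}\varphi_i)\quad(i>m),\\
&u_G^*\in D^*G(\bar u,\bar w)(w^*),\quad u_Q^*\in D^*Q(\bar u,-\bar w)(w^*),\\
&u_f^*+\sum_{i=1}^{m+r}u_i^*+u_G^*+u_Q^*+u_\Omega^*=0 .
\end{aligned}\tag{2}
$$

These conditions do not see curvature. Moreover, if the constraints alone admit nontrivial multipliers, then (2) holds for *every* cost mapping.

The first-order theory has since been extended to set-valued costs, other preferences, and partial SNC assumptions (Refs. 3–5). It has also been refined by directional and sequential constructions (Refs. 6–8). Second-order conditions have developed along three lines.

- Refs. 9 and 10 treat nonconvex set constraints and generalized equations for $C^2$ mappings under directional metric subregularity. Ref. 11 treats nonsmooth constrained problems via second-order subdifferentials, again under qualification conditions.
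- For smooth programs, Arutyunov (Ref. 12) proved without any qualification condition that some multiplier makes the Hessian of the Lagrangian nonnegative on a subspace of bounded codimension. A related index condition for openness is in Chapter 20 of Ref. 13. Geometric constraints and further refinements appear in Refs. 14–16. These are the results closest to ours. They need twice differentiable cost and constraint mappings, and their index bound concerns the classical Hessian.
- For l.s.c. functions in finite dimensions there are approximate second-order rules (Refs. 17, 18). They are stated at nearby points, and the matrices in them may be unbounded, which obstructs passage to the limit.

We overcome this obstruction by letting curvatures tend to $\pm\infty$ and counting those that tend to $+\infty$. The count replaces the number of constraints in Arutyunov's bound. This gives a *second-order exact extremal principle* (Theorem 3.2), from which we derive our main result, Theorem 4.1. Under (H1) and (H2), it selects multipliers in (2) that also satisfy an index condition along finite-dimensional subspaces on which they do not vanish. To our knowledge, no such pointbased condition was available for general nonsmooth data, even in finite dimensions.

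In finite dimensions we also prove a converse for set systems (Theorem 5.1) and combine the index condition with the usual inequality for second-order tangent vectors (Corollary 5.3). We do not recover the refinements of Refs. 15 and 16 for smooth abnormal problems, and we do not assert that our multipliers are directional normals.

Section 2 collects the tools and defines limiting curvature. Section 3 proves the extremal principle, and Section 4 applies it to MOECs. Section 5 contains the converse, and Section 6 an example from bilevel programming.

## 2 Basic Tools of Variational Analysis

We follow the notation of Ref. 2. Let $C$ be a locally closed subset of an Asplund space. The Fréchet normal cone $\widehat N(c;C)$ consists of all $c^*$ with $\langle c^*,c'-c\rangle\le o(\|c'-c\|)$ for $c'\in C$. The limiting normal cone $N(\bar c;C)$ consists of the weak\* limits of sequences $c^{*k}\in\widehat N(c^k;C)$ with $c^k\to\bar c$ in $C$. The set is SNC at $\bar c$ if every such sequence that is weak\* null is norm null. Both cones of a product are the products of the corresponding cones. The coderivative relation $u^*\in D^*G(u,w)(w^*)$ means $(u^*,-w^*)\in N((u,w);\operatorname{gph}G)$.

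We use the following known facts.

**(F1)** *Borwein–Preiss principle* (Ref. 19, Theorem 2.5.2). Let $\psi\ge0$ be l.s.c. on a closed subset $D\ni0$ of a Banach space, let $\psi(0)\le\varepsilon$, and let $\delta_0,\delta_1,\ldots>0$. Then there are $\hat s,s_j\in D$ such that $\|\hat s\|^2\le\varepsilon/\delta_0$, $\psi(\hat s)\le\psi(0)$, and $\hat s$ minimizes $\psi+\sum_j\delta_j\|\cdot-s_j\|^2$ on $D$.

**(F2)** *Fuzzy sum rule* (Ref. 2, Theorem 2.33). Let $\hat s$ locally minimize a continuous convex function $\Psi$ on a locally closed subset $D$ of an Asplund space. For each $\gamma>0$ there are $s'$ and $\tilde s\in D$ within $\gamma$ of $\hat s$ such that $\partial\Psi(s')+\widehat N(\tilde s;D)$ contains an element of norm at most $\gamma$.

**(F3)** Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences. If $V$ is weakly compactly generated (WCG), for instance reflexive or separable, and $S_1\supset S_2\supset\cdots$ are bounded in $V^*$, then each point of $\bigcap_k\operatorname{cl}^*S_k$ is the weak\* limit of a sequence $c^{*k}\in S_k$ (Ref. 2, Lemma 3.58).

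**(F4)** In finite dimensions, a finite convex function has a quadratic expansion almost everywhere (Alexandrov's theorem). Every sequence of functions vanishing at $0$ has an epi-convergent subsequence. If proper l.s.c. functions with a common coercive minorant epi-converge to a proper function, then their infima converge to its infimum. See Ref. 20, Theorems 13.51, 7.6, and 7.33.

Let $E$ be a Euclidean space. By a *form* on $E$ we mean a generalized quadratic form, that is, a function $q\colon E\to(-\infty,\infty]$ whose domain is a subspace on which $q$ is a quadratic form. In suitable orthonormal coordinates $\ell_j$ we have $q(h)=\sum_j\gamma_j(\ell_jh)^2$, with *eigenvalues* $\gamma_j\in(-\infty,\infty]$ and $\infty\cdot0:=0$. Writing $q(\cdot,\cdot)$ for the associated bilinear form, put

$$\Gamma(q):=\{(h,h^*)\in\operatorname{dom}q\times E^*\mid h^*=q(h,\cdot)\text{ on }\operatorname{dom}q\}.$$

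This is a subspace of dimension $\dim E$. Let $\pi(q,\beta)$ be the number of eigenvalues greater than $\beta$. Equivalently, it is the least codimension of a subspace on which $q\le\beta|\cdot|^2$.

**Definition 2.1 (convergence of forms).** *We write $q^k\to(q,p)$ if the subspaces $\Gamma(q^k)$ converge to $\Gamma(q)$ and, for each sufficiently large $\beta$, one has $\pi(q^k,\beta)=p$ for all large $k$.*

Limits are unique. Every sequence of forms has a subsequence along which

$$q^k(h)=\sum_j\gamma_j^k(\ell_j^kh)^2,\qquad \ell_j^k\to\ell_j,\qquad\gamma_j^k\to\gamma_j\in[-\infty,\infty].\tag{3}$$

Identifying $E$ with $E^*$, we see that $\Gamma(q^k)$ is spanned by the vectors $(\ell_j^k\cos\vartheta_j^k,\ \ell_j^k\sin\vartheta_j^k)$ with $\vartheta_j^k=\arctan\gamma_j^k$. Hence this subsequence converges to the pair given by

$$
\operatorname{dom}q=\bigcap_{|\gamma_j|=\infty}\ker\ell_j,\qquad q(h)=\sum_{|\gamma_j|<\infty}\gamma_j(\ell_jh)^2,\qquad p=\#\{j\mid\gamma_j=+\infty\}.\tag{4}
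$$

An eigenvalue tending to $-\infty$ thus shrinks the domain without contributing to $p$.

Suppose that $R^k\to R$ are linear isomorphisms, $R$ included, and that $H^k\to H$ are finite quadratic forms. Then

$$q^k\to(q,p)\quad\Longrightarrow\quad q^k\circ R^k+H^k\to(q\circ R+H,\,p).\tag{5}$$

Indeed, the subspaces $\Gamma$ are transformed by convergent isomorphisms. The new count at level $\beta$ lies between the old counts at two levels that tend to $\infty$ with $\beta$. In particular, Definition 2.1 does not depend on the Euclidean norm.

**Definition 2.2 (limiting curvature).** *Let $C$ be a subset and $E$ a finite-dimensional subspace of a Banach space $V$. For $c\in C$, $v\in E^*$, $\tau>0$, and $h\in E$ put*

$$\Delta_\tau(h):=-2\langle v,h\rangle/\tau\ \text{ if }c+\tau h\in C,\qquad\Delta_\tau(h):=\infty\ \text{ otherwise}.$$

*If $\Delta_\tau$ epi-converges to a form $q$ as $\tau\downarrow0$, we call $q$ the* curvature form *of $C$ at $(c,v)$ along $E$. A* curvature sequence *at $(\bar c,c^*)\in C\times V^*$ consists of curvature forms at pairs $(c^k,v^k)\to(\bar c,c^*|_E)$. The set of limits $(q,p)$ of such sequences is denoted by $\mathcal K_E(\bar c,c^*;C)$. We omit $E$ when $E=V$.*

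A curvature form is a second epi-derivative of the indicator function of a section of $C$. Taking limits of quadratic second epi-derivatives is the idea of Rockafellar's quadratic bundles (Refs. 21, 22). Taking limits of subspaces is the idea of the derivatives of Gfrerer and Outrata (Ref. 23). We add the integer $p$, which is needed because curvature may be unbounded below.

If $q$ is a curvature form at $(c,v)$, then for some $K$

$$v=0\ \text{ on }\operatorname{dom}q,\qquad\langle v,h\rangle\le K|h|^2\ \text{ for small }h\in E\text{ with }c+h\in C.\tag{6}$$

The first assertion holds because $\langle v,h_\tau\rangle/\tau$ is bounded along a recovery sequence $h_\tau\to h\in\operatorname{dom}q$. If the second failed along $h_j\to0$, then $q$ would equal $-\infty$ at a cluster point of $h_j/|h_j|$.

**Proposition 2.3 (computing curvature).**

*(i) The curvature forms of $\prod C_i$ at $(c,v)$ along $\prod E_i$ are exactly the sums $\sum q_i(\xi_i)$ of curvature forms of $C_i$ at $(c_i,v_i)$ along $E_i$.*

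*(ii) Let $C=g^{-1}(D)$ around $\bar c$, where $g\colon V\to\mathbb R^l$ is $C^2$ and $\nabla g(\bar c)E=\mathbb R^l$. If $q$ is a curvature form of $C$ along $E$ at $(c,v)$ with $c$ near $\bar c$, then for some $\mu\in\mathbb R^l$*

$$v=\mu\circ\nabla g(c)|_E,\qquad q(h)=q'(\nabla g(c)h)+\langle\mu,\nabla^2g(c)(h,h)\rangle,$$

*where $q'$ is the curvature form of $D$ at $(g(c),\mu)$. Each $(q,p)\in\mathcal K_E(\bar c,c^*;C)$ has the same representation with $c=\bar c$, $v=c^*|_E$, and $(q',p)\in\mathcal K(g(\bar c),\mu;D)$.*

*(iii) If $D\subset\mathbb R^l$ is a finite union of convex polyhedra, then each element of $\mathcal K(\bar d,\mu;D)$ equals $(\delta_L,\operatorname{codim}L)$, where $\delta_L$ is the indicator function of a subspace $L$.*

**Proof.** (i) Separable sums preserve epi-convergence when the limits do not take the value $-\infty$. This gives one inclusion. Conversely, let $q$ be a curvature form of the product. Every sequence $\tau\downarrow0$ has a subsequence along which the quotients of all factors epi-converge, say to $\phi_i$. By (6), $\phi_i\ge-2K|\cdot|^2$, so $\phi_i(0)=0$ and $q(\xi)=\sum\phi_i(\xi_i)$. Thus $\phi_i$ is the restriction of $q$ to $E_i$, which is a form independent of the subsequence.

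(ii) Fix a linear map $R\colon E\to\mathbb R^{\dim E-l}$ such that $(\nabla g(\bar c)|_E,R)$ is invertible. The local diffeomorphism $\Xi(h):=(g(c+h)-g(c),Rh)$ carries $(C-c)\cap E$ onto $(D-g(c))\times\mathbb R^{\dim E-l}$ near $0$. Write $v=v'\circ\nabla\Xi(0)$, and let $\Delta'_\tau$ be the quotient of the latter set at $(0,v')$. Taylor's formula gives, uniformly on bounded sets,

$$\Delta_\tau(h)=\Delta'_\tau(\Xi(\tau h)/\tau)+\langle v',\nabla^2\Xi(0)(h,h)\rangle+o(1).$$

The maps $\Xi(\tau\,\cdot)/\tau$ and their inverses converge locally uniformly to $\nabla\Xi(0)$ and its inverse. Hence $\Delta'_\tau$ epi-converges to a form. Now apply (i), noting that a whole space has a curvature form only for the zero functional, and that this form is zero. The limiting statement follows from (5) after passing to a subsequence along which the forms of $D$ converge.

(iii) Near each of its points, $D$ is a translate of a closed cone $P$. A curvature form for $v$ can exist only if $v\le0$ on $P$, and then it is the indicator function of $P\cap\ker v$. All its eigenvalues are $0$ or $\infty$, so (4) applies. $\triangle$

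The next lemma produces curvature forms of an arbitrary closed set. Its use of Alexandrov's theorem after a small linear perturbation is modeled on the theory of viscosity solutions (Ref. 17).

**Lemma 2.4 (existence of curvature forms).** *Let $C$ be locally closed around $c\in C$, let $v\in E^*$, and let $H$ be a finite quadratic form on $E$. Suppose that $2\langle v,\xi\rangle\le H(\xi)$ for all small $\xi\in E$ with $c+\xi\in C$. Then for each $\delta>0$ there is a curvature form $q$ of $C$ along $E$ at some $(c+s,v')$ such that*

$$s\in E,\qquad|s|\le\delta,\qquad|v'-v|\le\delta,\qquad q\ge-H-\delta|\cdot|^2.$$

**Proof.** Put $H_\delta:=H+\delta|\cdot|^2$ and take a small $\theta>0$. Define $g(\xi):=\frac12H_\delta(\xi)-\langle v,\xi\rangle$ if $|\xi|\le\theta$ and $c+\xi\in C$, and $g(\xi):=\infty$ elsewhere on $E$. Then $g$ is l.s.c., $g(0)=0$, and $g\ge\frac\delta2|\cdot|^2$. Its conjugate $g^*$ is convex and Lipschitzian. By (F4) there are arbitrarily small $b$ such that

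$$g^*(b+\eta)=g^*(b)+\langle\eta,s\rangle+\tfrac12\langle\eta,R\eta\rangle+o(|\eta|^2)$$

for some $s$ and some symmetric $R\succeq0$. The supremum defining $g^*(b)$ is attained. Each maximizer is a subgradient of $g^*$ at $b$ and hence equals $s$. Therefore $g(s)\le\langle b,s\rangle$, which gives $|s|\le2|b|/\delta$. We take $b$ so small that $|s|<\theta$.

Put $g_\tau(h):=\tau^{-2}[g(s+\tau h)-g(s)-\tau\langle b,h\rangle]$. Its conjugate satisfies

$$g_\tau^*(\eta)=\tau^{-2}\big[g^*(b+\tau\eta)-g^*(b)-\tau\langle\eta,s\rangle\big]\to\tfrac12\langle\eta,R\eta\rangle .$$

The expansion and the Lipschitz continuity of $g^*$ yield $g^*_\tau\le K|\cdot|^2$ with $K$ independent of $\tau$. Hence $g_\tau\ge|\cdot|^2/(4K)$.

Let $\phi$ be the epi-limit of $g_\tau$ along some sequence $\tau\downarrow0$. By (F4), $\phi^*(\eta)=\frac12\langle\eta,R\eta\rangle$. The supremum defining $\phi^*(\eta)$ is attained, necessarily at $R\eta$, so $\phi(R\eta)=\frac12\langle\eta,R\eta\rangle$. Outside the range of $R$ we have $\phi\ge\phi^{**}=\infty$. Thus $\phi$ is a nonnegative form determined by $R$, and $g_\tau$ epi-converges to it as $\tau\downarrow0$.

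Finally, let $v':=v+b-H_\delta(s,\cdot)$. On bounded sets and for small $\tau$, the quotient of $C$ at $(c+s,v')$ equals $2g_\tau-H_\delta$. So $q:=2\phi-H_\delta$ has the required properties when $b$ is small. $\triangle$

## 3 Second-Order Extremal Principle

Let $T$ and $V_i$, with $i$ in a finite set $I$, be Asplund spaces. Let $A_i\colon T\to V_i$ be bounded linear operators, and let $C_i\subset V_i$ be locally closed around $\bar c_i\in C_i$. Put $V:=\prod V_i$, $C:=\prod C_i$, $A:=(A_i)$, and $\bar c:=(\bar c_i)$.

Given $\Phi\colon T\to V$ with $\Phi(0)\in C$, we call the system $\Phi(t)\in C$ *extremal* if there are a neighborhood $U$ of $0$ and a sequence $a^k\to0$ such that

$$\Phi(t)+a^k\notin C\quad\text{for all }t\in U\text{ and all }k.$$

When $\Phi(t)=\bar c+At$, all $A_i$ are the identity, and all $\bar c_i$ coincide, this is the usual local extremality of a set system. We impose a standard condition of partial SNC type:

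$$\big[\,c^k\to\bar c,\ \ c^{*k}\in\widehat N(c^k;C),\ \ c^{*k}\xrightarrow{w^*}0,\ \ \|A^*c^{*k}\|\to0\,\big]\ \Longrightarrow\ \|c^{*k}\|\to0.\tag{7}$$

A *slice* $\mathcal S$ is a family of finite-dimensional subspaces $E\subset T$ and $E_i\subset V_i$ with $A_iE\subset E_i$. We write $F:=\prod E_i$. Slices are directed by inclusion.

**Definition 3.1 (index condition).** *Pairs $(q_i,p_i)$, where $q_i$ is a form on $E_i$, satisfy the* index condition *if there is a subspace $\Pi\subset E$ such that*

$$\operatorname{codim}_E\Pi\le\sum_{i\in I}p_i-1\qquad\text{and}\qquad0\le\sum_{i\in I}q_i(A_ih)<\infty\quad\text{for all }h\in\Pi.\tag{8}$$

**Theorem 3.2 (second-order exact extremal principle).** *Let the system $\bar c+At\in C$ be extremal, let (7) hold, and let a slice $\mathcal S$ be given. Then there is $c^*=(c_i^*)\ne0$ with the following properties.*

*(i) $c_i^*\in N(\bar c_i;C_i)$ for all $i$, and $\sum A_i^*c_i^*=0$.*

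*(ii) If $c^*|_F\ne0$, then some pairs $(q_i,p_i)\in\mathcal K_{E_i}(\bar c_i,c_i^*;C_i)$ satisfy the index condition.*

*If $V$ is WCG, one $c^*$ can be chosen for all slices simultaneously.*

The proof rests on two lemmas. Let $\Lambda(\mathcal S,\varepsilon)$ be the set of those $c^*\in V^*$ for which there exist $v\in F^*$, $M>0$, and points $\tilde c,c\in C$ within $\varepsilon$ of $\bar c$ such that

$$c^*\in\widehat N(\tilde c;C),\quad\|c^*\|=1,\quad\|A^*c^*\|\le\varepsilon,\quad\|v-c^*|_F\|\le\varepsilon,\quad M\|v\circ A|_E\|^2\le\varepsilon,\tag{9}$$

and such that all sufficiently small $(h,\xi)\in E\times F$ with $c+\xi\in C$ satisfy

$$\langle v,\xi\rangle\le M\|\xi-Ah\|^2+\varepsilon(\|h\|^2+\|\xi\|^2).\tag{10}$$

This set shrinks when $\varepsilon$ decreases or $\mathcal S$ grows. The last inequality in (9) ties the first-order residual to the possibly large constant $M$. It will produce the term $-1$ in (8).

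**Lemma 3.3 (approximate multipliers).** *If the system $\bar c+At\in C$ is extremal, then $\Lambda(\mathcal S,\varepsilon)\ne\emptyset$ for all $\mathcal S$ and $\varepsilon>0$.*

**Proof.** Assume $\bar c=0$. Choose a bounded projection $P_F$ of $V$ onto $F$ and an inner product $(\cdot,\cdot)$ on $F$. Renorm $V$ by

$$|c|^2:=(P_Fc,P_Fc)+\|c-P_Fc\|^2,$$

so that $|c+\xi|^2=|c|^2+2(P_Fc,\xi)+|\xi|^2$ for $\xi\in F$. Renorm $T$ in the same way using $E$, and put $|(t,c)|^2:=|t|^2+|c|^2$. We also write $|\cdot|$ for the dual norms. Constants in $O(\cdot)$ depend only on $A$ and these renormings.

Take a small $\eta\in(0,1)$. Choose $\theta\in(0,\eta)$ such that $D:=\{s\in T\times C\mid|s|\le\theta\}$ is closed and contained in $U\times C$. Choose a translation $a=a^k$ with $|a|^{1/2}\le\eta\theta/8$. By extremality, $d(t,c):=At+a-c$ does not vanish on $D$.

Apply (F1) to $|d|^{1/2}$ with $\delta_j:=2^{-j-1}\eta/\theta$. We obtain a minimizer $\hat s=(\hat t,c)$ of $|d|^{1/2}+P$ on $D$, where $P:=\sum\delta_j|\cdot-s_j|^2$ with $s_j\in D$, such that

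$$|\hat s|\le\theta/2,\qquad 0<\sqrt\rho\le\eta\theta/8\quad\text{for }\rho:=|d(\hat s)|.$$

By concavity of the fourth root, $|d|^{1/2}\le\rho^{1/2}+\frac14\rho^{-3/2}(|d|^2-\rho^2)$, with equality at $\hat s$. Hence $\hat s$ is a local minimizer on $T\times C$ of the continuous convex function

$$\Psi:=\frac{|d|^2}{2\rho}+2\sqrt\rho\,P .$$

On the ball of radius $\theta$, the second term has Lipschitz constant at most $8\eta\sqrt\rho\le\eta$.

Along $E\times F$ the function $\Psi$ is exactly quadratic. With $g_0:=(P_Fd(\hat s),\cdot)/\rho\in F^*$, we have

$$\Psi(\hat s+(h,\xi))-\Psi(\hat s)=\langle g_0,Ah-\xi\rangle+\frac{|Ah-\xi|^2}{2\rho}+\langle b_1,h\rangle+\langle b_2,\xi\rangle+\beta(|h|^2+|\xi|^2),$$

where $|b_1|,|b_2|\le8\eta\sqrt\rho$ and $\beta=2\sqrt\rho\,\eta/\theta\le\eta^2$. This expression is nonnegative for small $(h,\xi)$ with $c+\xi\in C$. Taking $\xi=0$ gives $g_0\circ A|_E=-b_1$. So $v:=g_0-b_2$ satisfies, for those $(h,\xi)$,

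$$\langle v,\xi\rangle\le\frac{|\xi-Ah|^2}{2\rho}+\eta^2(|h|^2+|\xi|^2),\qquad v\circ A|_E=O(\eta\sqrt\rho).\tag{11}$$

Next apply (F2) with $\gamma\le\theta/4$, together with convex subdifferential calculus. We get $s'$ within $\gamma$ of $\hat s$, a point $\tilde c\in C$ within $\gamma$ of $c$, a normal $\tilde c^*\in\widehat N(\tilde c;C)$, and a subgradient $g$ of $|\cdot|^2/(2\rho)$ at $d(s')$ such that

$$|A^*g|\le2\eta,\qquad|\tilde c^*-g|\le2\eta .$$

The functional $g$ has norm $|d(s')|/\rho$, and its restriction to $F$ is $(P_Fd(s'),\cdot)/\rho$. For small $\gamma$ these are within $\eta$ of $1$ and of $g_0$, respectively. Therefore

$$|\tilde c^*|=1+O(\eta),\qquad A^*\tilde c^*=O(\eta),\qquad v-\tilde c^*|_F=O(\eta).$$

Divide $\tilde c^*$ and $v$ by $\|\tilde c^*\|$, which stays bounded and bounded away from zero as $\eta\downarrow0$, and return to the original norms. By (11), conditions (9) and (10) hold for small $\eta$ with $M$ a constant multiple of $1/\rho$. $\triangle$

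Fix Euclidean norms on a slice. We say that $c^*$ has *property* (S) on this slice if $c^*|_F\ne0$ and there are curvature forms $q^k$ of $C$ along $F$ at pairs $(c^k,v^k)\to(\bar c,c^*|_F)$, linear maps $A^k\colon E\to F$, and numbers $\varepsilon_k>0$ such that

$$A^k\to A|_E,\qquad\varepsilon_k\to0,\qquad v^k\circ A^k=0,\qquad q^k(A^kh)\ge-\varepsilon_k|h|^2\quad(h\in E).\tag{12}$$

By Proposition 2.3(i), $q^k$ then splits into curvature sequences $q_i^k$ of the sets $C_i$.

**Lemma 3.4 (passage to the limit).** *Let (S) hold and let $\sigma_k\ge1$. If $q_i^k/\sigma_k\to(q_i,p_i)$ for all $i$ along a common subsequence, then these pairs satisfy the index condition.*

**Proof.** Division by $\sigma_k$ preserves the domain of $q^k$ and the inequality in (12), so we write $q^k$ for $q^k/\sigma_k$. Diagonalize each $q_i^k$. Along a subsequence this represents $q^k$ as in (3). Let $J_+$, $J_-$, and $J_{\rm fin}$ be the sets of indices for which $\gamma_j$ is $+\infty$, $-\infty$, and finite, respectively. Then $|J_+|=\sum p_i$.

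For large $k$, the equality $\gamma_j^k=\infty$ occurs only for $j\in J_+$. By (6), the nonzero functional $v^k$ is therefore a linear combination of the $\ell_j^k$ with $j\in J_+$. Since $v^k\circ A^k=0$, the functionals $\ell_j^kA^k$, $j\in J_+$, are linearly dependent. Their common kernel $\Pi^k$ thus has codimension at most $\sum p_i-1$. Along a subsequence, $\Pi^k$ has constant dimension and converges to a subspace $\Pi$.

Given $h\in\Pi$, take $h^k\in\Pi^k$ with $h^k\to h$. By (12),

$$\sum_{j\in J_{\rm fin}}\gamma_j^k(\ell_j^kA^kh^k)^2\ge\sum_{j\in J_-}|\gamma_j^k|(\ell_j^kA^kh^k)^2-\varepsilon_k|h^k|^2 .$$

The left side has a finite limit. Hence this limit is nonnegative, and $\ell_jAh=0$ for $j\in J_-$. We also have $\ell_jAh=0$ for $j\in J_+$. In view of (4), this is (8). $\triangle$

**Proof of Theorem 3.2.** By Lemma 3.3 and (F3), there are $c^{*k}\in\Lambda(\mathcal S,1/k)$ converging weak\* to some $c^*$. If $V$ is WCG, choose $c^*$ instead in the intersection of the sets $\operatorname{cl}^*\Lambda(\mathcal S,1/k)$ over all $\mathcal S$ and $k$. These weak\* compact sets have the finite intersection property, so this is possible. Then (F3) provides such a sequence for every slice. In both cases (9) gives (i), and (7) gives $c^*\ne0$.

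Suppose that $c^*|_F\ne0$. Choose Euclidean norms $|\cdot|\ge\|\cdot\|$ on $E$ and $F$, and let $M_k$ be the constant associated with $c^{*k}$. Define the quadratic form

$$H_k(\xi):=2\min_{h\in E}\big[M_k|\xi-Ah|^2+k^{-1}(|h|^2+|\xi|^2)\big].$$

The minimizing $h$ is linear in $\xi$, so (10) verifies the hypothesis of Lemma 2.4 for $H_k$. Apply that lemma along $F$ with a sufficiently small $\delta\le1/k$. We obtain curvature forms $q^k$ at pairs $(c^k,v^k)\to(\bar c,c^*|_F)$ such that $M_k\big|v^k\circ A|_E\big|^2\le2/k$ and

$$q^k(\xi)\ge-2M_k|\xi-Ah|^2-3k^{-1}(|h|^2+|\xi|^2)\quad\text{for all }(h,\xi)\in E\times F.\tag{13}$$

Pick $e\in F$ with $\langle c^*,e\rangle=1$, and for large $k$ put

$$A^kh:=Ah-\frac{\langle v^k,Ah\rangle}{\langle v^k,e\rangle}\,e .$$

Then $v^k\circ A^k=0$, $A^k\to A|_E$, and $M_k\big|A^k-A|_E\big|^2\to0$. Substituting $\xi=A^kh$ in (13) gives (12), so $c^*$ has property (S). Pass to a subsequence along which all $q_i^k$ converge and apply Lemma 3.4 with $\sigma_k=1$. $\triangle$

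## 4 Necessary Optimality Conditions for General MOECs

We return to problem (1). Let $T:=(X\times Y)\times Z\times W$, with elements $t=(h,\zeta,\omega)$. Given finite-dimensional subspaces $U_0\subset X\times Y$, $Z_0\subset Z$, and $W_0\subset W$, put $E:=U_0\times Z_0\times W_0$. The following table defines a system and a slice, and arranges the dual elements of (2) into a vector $c^*$.

| $i$ | $C_i$ | $\bar c_i$ | $A_it$ | $c_i^*$ | $E_i$ |
|---|---|---|---|---|---|
| $f$ | $\operatorname{gph}f$ | $(\bar u,\bar z)$ | $(h,\zeta)$ | $(u_f^*,-z^*)$ | $U_0\times Z_0$ |
| $1,\dots,m$ | $\operatorname{epi}\varphi_i$ | $(\bar u,0)$ | $(h,0)$ | $(u_i^*,-\lambda_i)$ | $U_0\times\mathbb R$ |
| $m+1,\dots,m+r$ | $\operatorname{gph}\varphi_i$ | $(\bar u,0)$ | $(h,0)$ | $(u_i^*,-\lambda_i)$ | $U_0\times\mathbb R$ |
| $G$ | $\operatorname{gph}G$ | $(\bar u,\bar w)$ | $(h,\omega)$ | $(u_G^*,-w^*)$ | $U_0\times W_0$ |
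| $Q$ | $\operatorname{gph}Q$ | $(\bar u,-\bar w)$ | $(h,-\omega)$ | $(u_Q^*,-w^*)$ | $U_0\times W_0$ |
| $\Omega$ | $\Omega$ | $\bar u$ | $h$ | $u_\Omega^*$ | $U_0$ |
| $\Theta$ | $\Theta$ | $0$ | $\zeta$ | $z^*$ | $Z_0$ |

**Theorem 4.1 (second-order necessary conditions for general MOECs).** *Let $\bar u$ be locally $(f,\Theta)$-optimal for (1), and let $\bar w\in G(\bar u)\cap(-Q(\bar u))$. Assume (H1) and either (H2) or the weaker condition (7). Let $U_0,Z_0,W_0$ be given. Then there are dual elements, not all zero, with the following properties.*

*(i) They satisfy (2). Moreover, $\lambda_i=0$ whenever $\varphi_i(\bar u)<0$ and $\varphi_i$ is upper semicontinuous at $\bar u$.*

*(ii) If $c_i^*|_{E_i}\ne0$ for at least one row of the table, then there are pairs $(q_i,p_i)\in\mathcal K_{E_i}(\bar c_i,c_i^*;C_i)$, one for each row, and a subspace $\Pi\subset E$ such that*

$$\operatorname{codim}_E\Pi\le p_f+\sum_{i=1}^{m+r}p_i+p_G+p_Q+p_\Omega+p_\Theta-1\tag{14}$$

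*and, for all $(h,\zeta,\omega)\in\Pi$,*

$$0\le q_f(h,\zeta)+\sum_{i=1}^{m+r}q_i(h,0)+q_G(h,\omega)+q_Q(h,-\omega)+q_\Omega(h)+q_\Theta(\zeta)<\infty.\tag{15}$$

*If $X,Y,Z,W$ are WCG, the same dual elements serve for all $U_0,Z_0,W_0$. If they are finite-dimensional and $E=T$, the premise of (ii) holds automatically.*

**Proof.** The sets $C_i$ are locally closed by (H1). Let $a^k$ have $\Theta$-component $z_k$ and all other components zero. Suppose that $\bar c+At+a^k\in C$. Then $u:=\bar u+h$ satisfies the functional and geometric constraints. It also satisfies $\bar w+\omega\in G(u)\cap(-Q(u))$, so it is feasible. Furthermore,

$$f(u)-f(\bar u)+z_k=\zeta+z_k\in\Theta .$$

Optimality excludes this for $h$ in a fixed neighborhood of $0$. Hence the system is extremal.

We check that (H2) implies (7), counting $\Omega\times\Theta$ as one set. For a sequence as in (7), the components belonging to the SNC sets tend to zero in norm. So $\|A_i^*c_i^{*k}\|\to0$ for the remaining set. If that set comes from some $\varphi_i$, we get $\|u_i^{*k}\|\to0$, and the scalars $\lambda_i^k$ tend to zero by weak\* convergence. Otherwise $A_i$ is a coordinate projection up to a sign, and again $\|c_i^{*k}\|\to0$.

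Now apply Theorem 3.2. The $Z^*$- and $W^*$-components of $A^*c^*=0$ show that $c^*$ has the form given in the table. The remaining component is the last equation in (2). The inclusions $c_i^*\in N(\bar c_i;C_i)$ give the other relations, with $\lambda_i\ge0$ because normals to epigraphs have nonpositive last coordinate. If $\varphi_i(\bar u)<0$ and $\varphi_i$ is upper semicontinuous at $\bar u$, then $(\bar u,0)$ is interior to $\operatorname{epi}\varphi_i$, so $\lambda_i=0$. Finally, (14) and (15) restate (8), and finite products of WCG spaces are WCG. $\triangle$

**Remark 4.2 (scope in infinite dimensions).** Under (H2), assertion (i) is Theorem 3.2 of Ref. 1. In the WCG case the premise of (ii) holds for all sufficiently large $U_0,Z_0,W_0$. In general Asplund spaces it holds if $Z_0=Z$ and $W_0=W$ are finite-dimensional and the Lipschitzian assumptions of Corollary 3.4 in Ref. 1 are met, because then $(\lambda,z^*,w^*)\ne0$. On the other hand, finite-dimensional sections of a set of infinite codimension can be single points, and for such data (ii) may carry no information.

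We now specialize to finitely many smooth objectives, keeping $G$, $Q$, and $\Omega$ general.

**Corollary 4.3 (MOECs with finitely many smooth objectives).** *In Theorem 4.1, let $X,Y,W$ be finite-dimensional, $Z=\mathbb R^n$, and $\Theta=\mathbb R^n_\le$. Let $f$ and all $\varphi_i$ be $C^2$, and put $J:=\{i\mid\varphi_i(\bar u)=0\}$. Then there are nontrivial dual elements satisfying assertion (i), pairs $(q_i,p_i)\in\mathcal K(\bar c_i,c_i^*;C_i)$ for $i=G,Q,\Omega$, and a subspace $\Pi\subset X\times Y\times W$ with*

$$\operatorname{codim}\Pi\le n-1+|J|+p_G+p_Q+p_\Omega$$

*that has the following property. Every $(h,\omega)\in\Pi$ satisfies $\nabla f(\bar u)h=0$, $\nabla\varphi_i(\bar u)h=0$ for $i\in J$, and*

$$0\le\nabla^2\Big(\langle z^*,f\rangle+\sum_i\lambda_i\varphi_i\Big)(\bar u)(h,h)+q_G(h,\omega)+q_Q(h,-\omega)+q_\Omega(h)<\infty.\tag{16}$$

**Proof.** Apply Proposition 2.3 to the mappings $f(u)-z$ and $\varphi_i(u)-\alpha$ and to the set $\Theta$. We obtain the following.

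- $p_f=n$, and $q_f(h,\zeta)=\nabla^2\langle z^*,f\rangle(\bar u)(h,h)$ on the domain $\zeta=\nabla f(\bar u)h$.
- $q_i(h,0)=\lambda_i\nabla^2\varphi_i(\bar u)(h,h)+\delta_{L_i}(\nabla\varphi_i(\bar u)h)$, where $L_i\subset\mathbb R$ has codimension $p_i$, and $p_i=0$ for $i\notin J$.
- $q_\Theta$ is the indicator function of a subspace of codimension $p_\Theta$.

On the subspace from Theorem 4.1, the equation $\zeta=0$ costs at most $n-p_\Theta$ dimensions. Each equation $\nabla\varphi_i(\bar u)h=0$ with $i\in J$ costs at most $1-p_i$. The resulting subspace has codimension at most $2n-1+|J|+p_G+p_Q+p_\Omega$ in $T$. It lies in $\{\zeta=0\}$, which has codimension $n$. $\triangle$

For $n=1$, without equilibrium and geometric constraints, this is Arutyunov's bound $\operatorname{codim}\Pi\le|J|$.

## 5 Exactness of the Index Condition

In this section $T$ and $V$ are Euclidean, and the slice is $E=T$, $E_i=V_i$. Lemma 3.4 yields the index condition at every scale $\sigma_k$. We show that in this form it characterizes the limits of extremal systems.

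**Theorem 5.1 (characterization of limits of extremal systems).** *For arbitrary sets $C_i$ locally closed around $\bar c_i$, the following are equivalent.*

*(a) There are $C^2$ mappings $\Phi^k\colon T\to V$ such that each system $\Phi^k(t)\in C$ is extremal and*

$$\Phi^k(0)\to\bar c,\qquad\nabla\Phi^k(0)\to A,\qquad\nabla^2\Phi^k(0)\to0.$$

*(b) Some $c^*$ has property (S).*

*(c) There are a nonzero $c^*\in N(\bar c;C)$ with $A^*c^*=0$ and curvature sequences $q_i^k$ of $C_i$ at $(\bar c_i,c_i^*)$ with the following property. Whenever $\sigma_k\ge1$ and $q_i^k/\sigma_k\to(q_i,p_i)$ for all $i$ along a common subsequence, the limits satisfy the index condition.*

*In (a) the mappings can be taken to be polynomials of degree at most two.*

**Proof.** (a)$\Rightarrow$(b). Fix a large $k$ and put $g(t,\xi):=\Phi^k(t)+\xi$. The system $(t,0)\in g^{-1}(C)$ is extremal. The proof of Theorem 3.2 gives property (S) for it, with points $s^j\to0$, functionals $\tilde v^j$, and maps $\tilde A^j$. By Proposition 2.3(ii), $\tilde v^j=v^j\circ\nabla g(s^j)$, and $C$ has a curvature form $q^j$ at $(g(s^j),v^j)$. The functionals $v^j$ have a nonzero limit. The maps $B^j:=\nabla g(s^j)\tilde A^j$ tend to $\nabla\Phi^k(0)$ and satisfy

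$$v^j\circ B^j=0,\qquad q^j(B^jh)\ge-\big(|v^j|\,|\nabla^2\Phi^k(0)|+o(1)\big)|h|^2 .$$

Divide $v^j$ and $q^j$ by $|v^j|$ and take $j=j(k)$ large. Passing to a subsequence along which the unit functionals converge gives (S).

(b)$\Rightarrow$(a). Choose a bounded sequence $e^k$ with $\langle v^k,e^k\rangle=1$, and put

$$\Phi^k(t):=c^k+A^kt+\varepsilon_k|t|^2e^k .$$

These mappings converge as required. If the $k$th system were not extremal, there would be $t_j\to0$ and positive $\alpha_j\to0$ with $\Phi^k(t_j)+\varepsilon_k\alpha_je^k\in C$. Put

$$\tau_j:=(|t_j|^2+\alpha_j)^{1/2},\qquad\xi_j:=A^kt_j/\tau_j+\varepsilon_k\tau_je^k .$$

Then $c^k+\tau_j\xi_j\in C$, and the quotient at $(c^k,v^k)$ is $\Delta_{\tau_j}(\xi_j)=-2\varepsilon_k$. A cluster point $h$ of $t_j/\tau_j$ has $|h|\le1$ and $q^k(A^kh)\le-2\varepsilon_k$. This contradicts (12).

(b)$\Rightarrow$(c). By (6), $v^k\in\widehat N(c^k;C)$, so $c^*\in N(\bar c;C)$. By (12), $A^*c^*=0$. The rest is Lemma 3.4.

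(c)$\Rightarrow$(b). The sum $q^k$ of the forms $q_i^k$ is a curvature form of $C$ at some $(c^k,v^k)\to(\bar c,c^*)$. Represent it as in (3), diagonalizing each factor separately. Along a subsequence, the indices split by order of growth into groups $J_0,J_1,\dots,J_s$, of which the last may be empty. For $j\in J_0$ we have $\gamma_j^k=\infty$. For $j\in J_\mu$ with $\mu\ge1$ we have $\gamma_j^k/\sigma_\mu^k\to\bar\gamma_j\in\mathbb R$. Here

$$\sigma_s^k=1,\qquad\sigma_\mu^k/\sigma_{\mu+1}^k\to\infty,\qquad\bar\gamma_j\ne0\ \text{ if }\mu<s .$$

Put $B_\mu h:=(\ell_jAh)_{j\in J_\mu}$. By (6), $v^k=\sum_{j\in J_0}\alpha_j^k\ell_j^k$ with $\alpha^k\to\alpha\ne0$. Since $A^*c^*=0$, the map $B_0$ takes values in $\alpha^\perp$. Let $\kappa_0$ be the squared norm on $\alpha^\perp$, and let $\kappa_\mu(y):=\sum_{j\in J_\mu}\bar\gamma_jy_j^2$ for $\mu\ge1$. Denote by $n_\mu$ the number of positive eigenvalues of $\kappa_\mu$, so that $n_0=|J_0|-1$.

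For $\mu\ge1$, the index condition at scale $\sigma_\mu^k$ gives a subspace $\Pi_\mu$ of dimension at least

$$d_\mu:=\max\{0,\ \dim T-n_0-\dots-n_{\mu-1}\}$$

on which $B_0,\dots,B_{\mu-1}$ vanish and $\kappa_\mu\circ B_\mu\ge0$. The subspace $\Pi_\mu+\Pi_{\mu+1}$ has the same properties, because $B_0,\dots,B_\mu$ vanish on $\Pi_{\mu+1}$. Working downward from $\mu=s$, we may therefore assume that

$$T=:\Pi_0\supset\Pi_1\supset\dots\supset\Pi_s,\qquad\dim\Pi_\mu=d_\mu .$$

Put $T_s:=\Pi_s$. For $\mu<s$, let $T_\mu$ be the orthogonal complement of $\Pi_{\mu+1}$ in $\Pi_\mu$. Then $\dim T_\mu\le n_\mu$.

For $\mu<s$, an arbitrarily small change of $B_\mu$ on $T_\mu$ makes $\kappa_\mu\circ B_\mu$ positive definite there. To see this, use coordinates in which $\kappa_\mu(y)=|y^+|^2-|y^-|^2$, and write $B_\mu|_{T_\mu}=(B^+,B^-)$. Since $\dim T_\mu\le n_\mu$, there is a polar decomposition $B^+=OR$ with an isometry $O$ and $R\succeq0$. Replacing $R$ by $R+\delta\,\mathrm{Id}$ raises the value at $h$ by at least $\delta^2|h|^2$.

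Fix $\varepsilon>0$ and make these changes, of total norm less than $\varepsilon$, leaving each $B_\mu$ unchanged on the other summands $T_\nu$. Call the resulting maps $B'_\mu$, with $B'_s=B_s$. If $h=\sum h_\nu$ with $h_\nu\in T_\nu$, then $B'_\mu h$ depends only on $h_0,\dots,h_\mu$. Define $A^kh$ by prescribing its coordinates $(\ell_j^kA^kh)_{j\in J_\mu}$. For $\mu\ge1$ they are $B'_\mu h$, and for $\mu=0$ they are the orthogonal projection of $B'_0h$ onto $(\alpha^k)^\perp$. Then $v^k\circ A^k=0$, and $|A^k-A|\le2\varepsilon$ for large $k$.

For large $k$ this projection is injective on $\alpha^\perp$, so $h_0\ne0$ implies $q^k(A^kh)=\infty$. If $h_0=0$, then

$$q^k(A^kh)=\sum_{\mu=1}^s\sigma_\mu^k\,\kappa_\mu^k(B'_\mu h)\qquad\text{with }\kappa_\mu^k\to\kappa_\mu .$$

By Young's inequality, there are $b,K>0$ such that for all large $k$

$$\kappa_\mu^k(B'_\mu h)\ge b|h_\mu|^2-K\sum_{\nu<\mu}|h_\nu|^2\quad(\mu<s),\qquad\kappa_s^k(B'_sh)\ge-\varepsilon|h_s|^2-K\sum_{\nu<s}|h_\nu|^2 .$$

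For $1\le\mu<s$, the resulting coefficient of $|h_\mu|^2$ is $b\sigma_\mu^k-K\sum_{\nu>\mu}\sigma_\nu^k$, which is eventually positive. Hence $q^k(A^kh)\ge-\varepsilon|h|^2$ for all $h$ once $k$ is large. Letting $\varepsilon\downarrow0$ along a diagonal subsequence gives (S). $\triangle$

Consequently, (c) implies every necessary condition for extremality that is preserved when the two-jets of $\Phi$ at $0$ converge. This sharpness statement concerns set systems. The perturbed systems need not come from problems of the form (1).

**Remark 5.2 (curvature bounded below).** Suppose that $c^*\ne0$ and the pairs $(q_i,p_i)$ satisfy the conclusions of Theorem 3.2, and that $p_i=\operatorname{codim}\operatorname{dom}q_i$ for all $i$. Then (a) already follows, with no need to check other scales. Indeed, a bounded scale only multiplies the limit forms by a positive constant. If $\sigma_k\to\infty$, the limit forms are nonnegative, and the product $L$ of their domains has codimension equal to the total count. Since $c^*$ annihilates both $L$ and the range of $A$, the subspace $A^{-1}(L)$ satisfies (8).

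The theorem also lets us impose one tangential inequality on the multiplier. The auxiliary scalar variable in the proof is adapted from Arutyunov's perturbation method; compare Refs. 12 and 14.

**Corollary 5.3 (index condition with a tangential inequality).** *In finite dimensions, let the system $\bar c+At\in C$ be extremal. Suppose that $\bar c+At^k+\tau_ke^k\in C$ for some $t^k\to0$, $\tau_k\downarrow0$, and $e^k\to e$. Then the multiplier in Theorem 3.2, for the full slice, can be chosen with $\langle c^*,e\rangle\le0$.*

**Proof.** Take $U$ to be a small closed ball, and relabel the translations so that $|a^k|\le\tau_k^2$. Put $\tilde e^k:=e^k-a^k/\tau_k$, which tends to $e$. For large $k$ consider the problem

$$\text{minimize }\ s+\sqrt{\tau_k}\,|t-t^k|^2\quad\text{subject to}\quad t\in U,\ \ s\ge0,\ \ \bar c+At+a^k+s\tilde e^k\in C .$$

The point $(t^k,\tau_k)$ is feasible. By compactness there is a minimizer $(\hat t,\hat s)$, and it satisfies $\hat s\le\tau_k$ and $|\hat t-t^k|^2\le\sqrt{\tau_k}$. Extremality gives $\hat s>0$. Define

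$$
\begin{aligned}
s_k(t)&:=\hat s+\sqrt{\tau_k}\big(|\hat t-t^k|^2-|\hat t+t-t^k|^2\big),\\
\Phi^k(t,\alpha)&:=\big(\bar c+A(\hat t+t)+a^k+(s_k(t)+\alpha)\tilde e^k,\ \alpha\big).
\end{aligned}
$$

By minimality, the first component of $\Phi^k$ lies outside $C$ for small $(t,\alpha)$ with $\alpha<0$. So the system $\Phi^k(t,\alpha)\in C\times(-\infty,0]$ is extremal. The two-jets of $\Phi^k$ at $0$ converge to that of $(\bar c+At+\alpha e,\ \alpha)$.

Theorem 5.1 yields $(c^*,\mu)\ne0$ with $c^*\in N(\bar c;C)$, $\mu\ge0$, $A^*c^*=0$, and $\langle c^*,e\rangle=-\mu$. In particular, $c^*\ne0$. It also yields pairs $(q_i,p_i)$, a pair $(\delta_L,p_0)$ for the half-line, and a subspace $\Pi'\subset T\times L$ as in (8). Its codimension in $T\times\mathbb R$ is at most $\sum p_i+p_0-1$. Imposing $\alpha=0$ costs at most $\dim L=1-p_0$ dimensions, which leaves a subspace of $T$ satisfying (8). $\triangle$

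The corollary applies to every outer second-order tangent vector $e$ to $C$ at $\bar c$ in a direction $Ah$. Through the table of Section 4 it applies to every finite-dimensional MOEC satisfying (H1).

## 6 Illustrative Example

We finish with a bilevel program in which both $G$ and $Q$ are set-valued at the reference point and the curvatures of $\operatorname{gph}G$ are unbounded in both signs.

**Example 6.1 (excluding a point that satisfies the first-order conditions).** Let $x\in\mathbb R^{2n+2}$, $y\in\mathbb R$, and

$$\psi(x):=\sum_{j=1}^{2n+2}s_j|x_j|^{3/2},$$

where $s_j=1$ on the first block of $n+1$ indices and $s_j=-1$ on the second. Let $\Theta=\mathbb R^n_\le$, let $f=(f_1,\dots,f_n)$ be $C^2$, and consider the problem

$$\text{minimize }f(x,y)\quad\text{subject to}\quad y\in\operatorname{argmin}\{|y'-\psi(x)|\mid y'\ge0\}.$$

The convex lower-level problem is equivalent to $0\in G(x,y)+Q(x,y)$ with

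$$G(x,y):=\partial_y|y-\psi(x)|,\qquad Q(x,y):=N(y;[0,\infty)).$$

At $\bar u=(0,0)$ we have $G(\bar u)\cap(-Q(\bar u))=[0,1]$. For $\bar w\in(0,1)$, the two graphs coincide near the reference points with the $C^1$ hypersurfaces $y=\psi(x)$ and $y=0$. These are tangent at the origin. Hence (2) holds with $u_G^*=-u_Q^*=(0,1)$ and all other elements zero. Passing to the limit gives the same for $\bar w=0$ and $\bar w=1$. Thus the conditions of Theorem 3.2 in Ref. 1 hold at $\bar u$ *for every cost $f$ and every admissible $\bar w$*.

Take $\bar w=1/2$. The system $(u,w)\in\operatorname{gph}G$, $(u,-w)\in\operatorname{gph}Q$ is not metrically subregular there. Indeed, at $(\tau x,0,\bar w)$ with $\psi(x)\ne0$, its residual is $O(\tau^{3/2})$ while the distance to its solution set is of order $\tau$. Also, $\psi$ is not twice differentiable at $0$.

We claim that *the conditions of Corollary 4.3 fail at $\bar u$ whenever all the matrices $\nabla^2_{xx}f_j(\bar u)$ are negative definite*.

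Denote directions in $(x,y,w)$ by $(\xi,\eta,\omega)$. By (6), a curvature form of $\operatorname{gph}G$ at a nearby point can exist only for a normal $\mu(\nabla\psi(x),-1,0)$. Where it is finite, the quotient equals

$$2\mu\tau^{-2}\big[\psi(x+\tau\xi)-\psi(x)-\tau\nabla\psi(x)\xi\big].$$

So the form is $\sum_j\gamma_j\xi_j^2$ on the hyperplane $\eta=\nabla\psi(x)\xi$, and $\infty$ elsewhere. If $\mu=0$, all $\gamma_j$ vanish. Otherwise $\gamma_j=\frac34\mu s_j|x_j|^{-1/2}$, and $x_j=0$ is possible only when this value is $+\infty$.

Now let $(q_G,p_G)$ be a limiting pair. Since $\nabla\psi(x)\to0$, formulas (4) and (5) describe it by limits $\gamma_j\in[-\infty,\infty]$ with the following properties.

- On one of the two blocks, all $\gamma_j$ are nonpositive.
- The domain of $q_G$ lies in $R:=\{(\xi,0,\omega)\mid\xi_j=0\text{ whenever }\gamma_j=+\infty\}$, and $\operatorname{codim}R=p_G$.
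- If the limiting normal $(u_G^*,-w^*)$ is nonzero, then all $\gamma_j$ are infinite.

The forms $q_Q$ and $q_\Omega$ vanish on their domains, with $p_Q=1$ and $p_\Omega=0$. Suppose that the conclusions of Corollary 4.3 hold. Then $\Pi\subset R$ and $\operatorname{codim}\Pi\le n+p_G$, so $\Pi$ has codimension at most $n$ in $R$. Hence $\Pi$ contains a vector $(\xi,0,0)\ne0$ with $\xi$ supported on the nonpositive block, which has dimension $n+1$.

At this vector $q_G$ is finite and nonpositive. So some $\gamma_j$ is finite, which forces $u_G^*=0$ and $w^*=0$. If also $z^*=0$, then all dual elements in (2) would vanish. Thus $z^*\ge0$ and $z^*\ne0$. The expression in (16) is therefore negative at $(\xi,0,0)$, a contradiction. Theorem 4.1 thus excludes the origin for all these costs, whereas conditions (2) exclude it for none.
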